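\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,bm}
\usepackage{enumitem}

\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\amin}{a_{\min}^{(l)}}
\newcommand{\ft}{\tilde f_\lambda}

\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}

\title{\huge\bf A Short Proof of the Exact Penalty Theorem for
Sign-based Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the main theorem of Zhang, You and
Ba\c{s}ar on distributed optimization with the sign of relative state.
The theorem says that, above an explicit threshold, an absolute-value
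penalty on the edges of a network is exact, and that the subgradients of
the penalized cost stay away from zero outside consensus. We sort the
states and compare them with the midpoint of their range. This gives one
inequality, from which both assertions follow at once with the original
constants. Menger's theorem, incidence matrices and subdifferential
calculus are not needed. The argument also handles vector states and
unbounded subgradients, and a variant of it gives the best threshold for
each network.
\end{abstract}

\begin{IEEEkeywords}
Distributed optimization, exact penalty, sign of relative state, edge
connectivity, total variation.
\end{IEEEkeywords}

\section{Introduction}\label{sec_1}

\IEEEPARstart{A}{gents} in a network can minimize the sum of their
private convex costs even if each of them observes only whether a
neighbor's state is above or below its own. Zhang, You and Ba\c{s}ar
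\cite{zyb} explain this by identifying the sign-based iteration with the
subgradient method for a penalized problem. Their analysis rests on
\cite[Theorem 1]{zyb}, which gives a threshold for the penalty factor in
terms of the size and the edge connectivity of the network. Above this
threshold, (a) the penalized problem has exactly the solutions of the
original one, and (b) its subgradients obey an explicit lower bound
wherever the agents disagree.

The two parts have separate proofs in \cite{zyb}. Part (a) uses Menger's
theorem, an expansion of the cost about the average state, and a passage
from the Euclidean norm to the maximum norm. Part (b) takes an appendix,
which proves two lemmas on incidence matrices and then decomposes the
subdifferential along a cut.

Several other works study the exactness of such penalties. The closest
earlier one is by Ben-Ameur, Bianchi and Jakubowicz \cite{bbj}, who
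consider the same penalty and iteration with unit weights. Using the dual
norm of total variation and the co-area formula, they characterize when a
given consensus vector is a minimizer \cite[Theorem 1]{bbj}. That
criterion does not by itself exclude other minimizers or bound the
subgradients. Li, Zeng, Liang and Hong \cite[Lemma 3]{lzlh} give a short
path argument for part (a) with unit weights, but on an $l$-connected
network their threshold is $2l$ times that of \cite{zyb}, and their lemma
has no part (b). Peng, Li and Ling \cite{pll} derive exactness from a
linear system attached to the network, and Wang \cite{wang} treats a
related penalty by Hoffman's error bound. We know of no proof of the full
theorem other than the original one.

The proof given here obtains both parts from a single inequality, using
only a telescoping sum and the definition of a subgradient. Its
ingredients are familiar. The plan for part (a), which weighs the penalty
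against the range of the states, is that of \cite{zyb}, where the midpoint
of the range appears in an auxiliary estimate. The telescoping sum is the
finite form of the co-area formula; see \cite[Lemma 1]{bbj}. Passing from
linear growth to a bound on subgradients is standard in the theory of weak
sharp minima \cite{bf,bd}. Our contribution is to observe that, with the
midpoint as the point of comparison, these steps give the constants of
\cite{zyb} without loss. Menger's theorem and the norm conversions then
drop out of part (a), and the appendix for part (b) becomes one line.

Section \ref{sec_2} fixes the setting. Section \ref{sec_3} proves the main
theorem and then gives some extensions. Section \ref{sec_4} deduces the
convergence of the algorithm, and Section \ref{sec_5} concludes.

\textbf{Notation}: Vectors are bold, and $\bone$ has all entries equal to
one. We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_1$,
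$\|\cdot\|_\infty$ for the sum and maximum norms. We set $\sgn(0)=0$. For
a real-valued convex function $F$, the symbol $\nabla F(\bm x)$ stands for
an \emph{arbitrary} subgradient at $\bm x$, that is, any vector with
\begin{equation}\label{subgradient}
F(\bm y)\geq F(\bm x)+(\bm y-\bm x)^\mathsf{T}\nabla F(\bm x)
\quad\text{for all }\bm y.
\end{equation}
The set $\partial F(\bm x)$ of these vectors is never empty.

\section{Problem Formulation}\label{sec_2}

\subsection{Basics of Graph Theory}
The network is an undirected graph on $\cV=\{1,\dots,n\}$, where $n>1$.
Each edge $\{i,j\}$ carries a weight $a_{ij}=a_{ji}>0$, and $a_{ij}=0$ for
all other pairs.

\begin{defi}
For $l\geq1$, the network is \emph{$l$-connected} if at least $l$ edges
must be deleted to make it disconnected. In this case $\amin$ denotes the
total weight of its $l$ lightest edges.
\end{defi}

\subsection{Distributed Optimization Problem}
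Agent $i$ holds a convex function $f_i:\bR\to\bR$, which may be nonsmooth.
The common task is
\begin{equation}\label{original}
\minimize_{x\in\bR}\ f(x):=\sum_{i=1}^n f_i(x).
\end{equation}
The following hypotheses are those of \cite{zyb}. Each result below says
which of them it uses.

\begin{assum}\label{assum1}
The function $f$ attains its minimum $f^\star$. Its set of minimizers is
denoted by $\cX^\star$.
\end{assum}

\begin{assum}\label{assum2}
There are constants $c,\alpha>0$ such that, for all $i\in\cV$ and
$x\in\bR$,
\begin{enumerate}[label=(\alph*)]
\item $|\nabla f_i(x)|\leq c$; or, more weakly,
\item $|\nabla f_i(x)|^2\leq\frac12c^2
\big(\alpha+\min_{x^\star\in\cX^\star}|x-x^\star|^2\big)$.
\end{enumerate}
\end{assum}

\section{Exactness of the Penalty over Static Graphs}\label{sec_3}

\subsection{The Algorithm and the Penalized Problem}
Given a penalty factor $\lambda>0$ and stepsizes $\rho^k>0$, the algorithm
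of \cite{zyb} updates the state of agent $i$ at time $k$ by
\begin{equation}\label{protocol}
x_i^{k+1}=x_i^k+\lambda\rho^k\sum_{j=1}^n a_{ij}\sgn(x_j^k-x_i^k)
-\rho^k\nabla f_i(x_i^k).
\end{equation}
For $\bm x\in\bR^n$, let
\[
g(\bm x)=\sum_{i=1}^nf_i(x_i),\qquad
h(\bm x)=\sum_{i<j}a_{ij}|x_i-x_j|.
\]
Since $\sgn(x)$ is a subgradient of $|x|$, iteration \eqref{protocol} is a
subgradient method for
\begin{equation}\label{penalty}
\minimize_{\bm x\in\bR^n}\ \ft(\bm x):=g(\bm x)+\lambda h(\bm x).
\end{equation}
Note that $\ft(m\bone)=f(m)$ for every $m\in\bR$. We write
$\tilde\cX^\star=\{x^\star\bone\mid x^\star\in\cX^\star\}$.

\subsection{The Main Theorem and Its Proof}

\begin{theo}[{\cite[Theorem 1]{zyb}}]\label{theo1}
Let the network be $l$-connected, let Assumptions \ref{assum1} and
\ref{assum2}(a) hold, and let
\[
\lambda>\frac{nc}{2\amin}.
\]
\begin{enumerate}[label=(\alph*)]
\item Problem \eqref{penalty} has optimal value $f^\star$, and its set of
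optimal solutions is $\tilde\cX^\star$.
\item If $\bm x$ is not a multiple of $\bone$, then every subgradient of
$\ft$ at $\bm x$ satisfies
\[
\|\nabla\ft(\bm x)\|_\infty\geq\frac{2\lambda\amin}{n}-c.
\]
\end{enumerate}
\end{theo}

\begin{IEEEproof}
Fix $\bm x$ and number the nodes so that $x_1\leq\dots\leq x_n$. Put
$m=(x_1+x_n)/2$ and $r=(x_n-x_1)/2$, so that $|x_i-m|\leq r$ for all $i$.
Splitting each difference $x_j-x_i$ into consecutive gaps gives
\begin{equation}\label{gaps}
h(\bm x)=\sum_{t=1}^{n-1}(x_{t+1}-x_t)\sum_{i\leq t<j}a_{ij}
\ \geq\ 2r\amin.
\end{equation}
Indeed, deleting the edges in the inner sum separates $\{1,\dots,t\}$ from
the other nodes, so there are at least $l$ of them. Also,
$f_i(x_i)\geq f_i(m)-cr$ by \eqref{subgradient} and Assumption
\ref{assum2}(a). With $\delta=2\lambda\amin-nc>0$, we therefore have
\begin{equation}\label{key}
\boxed{\ \ft(\bm x)\geq f(m)+\delta r.\ }
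\end{equation}

(a) By \eqref{key}, $\ft(\bm x)\geq f^\star$, and equality forces $r=0$
and $m\in\cX^\star$, that is, $\bm x\in\tilde\cX^\star$. Conversely,
$\ft=f^\star$ on the nonempty set $\tilde\cX^\star$.

(b) Let $\bm s\in\partial\ft(\bm x)$. By \eqref{key} and
\eqref{subgradient},
\[
\delta r\leq\ft(\bm x)-\ft(m\bone)
\leq(\bm x-m\bone)^\mathsf{T}\bm s\leq nr\|\bm s\|_\infty.
\]
Here $r>0$, and dividing by $nr$ gives the claim.
\end{IEEEproof}

\subsection{Extensions}
The proof of the main theorem is complete. We now record what else the
same argument gives.

\begin{remark}[Vector states]
Theorem \ref{theo1} remains true for states $\bm x_i\in\bR^d$, with
$\|\bm x_i-\bm x_j\|_1$ in the penalty and with
$\|\nabla f_i\|_\infty\leq c$. To see this, define $m_p$ and $r_p$ as
above for each coordinate $p$, and let $\bm m=(m_p)_p$ and $r=\sum_pr_p$.
Then $\|\bm x_i-\bm m\|_1\leq r$, and summing \eqref{gaps} over the
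coordinates gives $h\geq2r\amin$. The other steps are unchanged, because
$|\bm u^\mathsf{T}\bm v|\leq\|\bm u\|_1\|\bm v\|_\infty$. This covers the
extension mentioned in \cite{zyb}, which assumes $\|\nabla f_i\|\leq c$.
\end{remark}

Next we drop Assumption \ref{assum2}(a). In \cite{zyb} this is done by
truncating the costs with the help of conjugate functions, and the proof
is written out for differentiable costs. Inequality \eqref{gaps} gives the
general case directly, once the subgradients are chosen to sum to zero as
in \cite{bbj}.

\begin{theo}[{\cite[Theorem 2]{zyb}}]\label{theo2}
Let the network be $l$-connected and let Assumption \ref{assum1} hold.
Suppose that, at some $x^\star\in\cX^\star$, all subgradients of all the
$f_i$ have absolute value at most $c^\star$. If
$\lambda>nc^\star/(2\amin)$, then the conclusion of Theorem
\ref{theo1}(a) holds.
\end{theo}

\begin{IEEEproof}
The set $\partial f_i(x^\star)$ is the closed interval between the left
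and right derivatives of $f_i$ at $x^\star$. As $x^\star$ minimizes $f$,
the left derivatives have a nonpositive sum and the right derivatives have
a nonnegative sum. Hence there are $u_i\in\partial f_i(x^\star)$ with
$\sum_iu_i=0$. For any $\bm x$, with $m$ and $r$ as before,
\[
g(\bm x)-f^\star\geq\sum_iu_i(x_i-x^\star)=\sum_iu_i(x_i-m)
\geq-nc^\star r.
\]
By \eqref{gaps}, $\ft(\bm x)\geq f^\star+(2\lambda\amin-nc^\star)r$. Thus
$\ft(\bm x)>f^\star$ if $r>0$. If $r=0$, then $\bm x=m\bone$ and
$\ft(\bm x)=f(m)\geq f^\star$, with equality exactly when $m\in\cX^\star$.
\end{IEEEproof}

An example in \cite{zyb} shows that the threshold of Theorem \ref{theo1}
is tight for some networks. Replacing the midpoint by a median gives the
tight threshold for every network. Define the isoperimetric number
\[
\phi=\min_{\cS\subset\cV,\ 1\leq|\cS|\leq n/2}\
\frac1{|\cS|}\sum_{i\in\cS,\,j\notin\cS}a_{ij}.
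\]
An $l$-connected network has $\phi\geq2\amin/n$, so the next result
contains Theorem \ref{theo1}. The bound on $h$ in its proof is the
classical $l_1$ form of the isoperimetric inequality (cf.\
\cite[Ch.~2]{chung}), and the threshold is the worst case of the cut
criterion in \cite{bbj}.

\begin{theo}\label{theo3}
Let the network be connected. If Assumptions \ref{assum1} and
\ref{assum2}(a) hold and $\lambda>c/\phi$, then both conclusions of
Theorem \ref{theo1} hold, with the lower bound $\lambda\phi-c$ in (b). If
$\lambda\leq c/\phi$, then conclusion (a) fails for some costs satisfying
these assumptions.
\end{theo}

\begin{IEEEproof}
Sort $\bm x$ as before, and now put $m=x_{\lceil n/2\rceil}$ and
$R=\sum_i|x_i-m|$. When the terms of $R$ are split into consecutive gaps,
$x_{t+1}-x_t$ occurs $\min\{t,n-t\}$ times. The inner sum in \eqref{gaps}
is at least $\phi\min\{t,n-t\}$, so $h(\bm x)\geq\phi R$. Since
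$g(\bm x)\geq f(m)-cR$, every $\bm s\in\partial\ft(\bm x)$ satisfies
\[
(\lambda\phi-c)R\leq\ft(\bm x)-f(m)\leq R\|\bm s\|_\infty.
\]
For $\lambda>c/\phi$, both conclusions follow as in Theorem \ref{theo1}.

For the converse, let $\cS$ attain $\phi$. Take $f_i(x)=-cx$ for
$i\in\cS$, and $f_i(x)=c|\cS|x/(n-|\cS|)$ otherwise. Then $f\equiv0$ and
both assumptions hold. The indicator vector of $\cS$ is not in
$\tilde\cX^\star$, yet $\ft$ takes the value
$|\cS|(\lambda\phi-c)\leq0=f^\star$ there.
\end{IEEEproof}

\section{Convergence Analysis}\label{sec_4}
Once the penalty is exact, convergence of \eqref{protocol} follows from
the textbook analysis of the subgradient method \cite[Ch.~3]{bertsekas}.
We include that analysis to keep the note self-contained.

\begin{theo}[{\cite[Theorem 3]{zyb}}]\label{theo4}
Assume the hypotheses of Theorem \ref{theo1}, or those of Theorem
\ref{theo2} together with Assumption \ref{assum2}(b). If
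$\sum_k\rho^k=\infty$ and $\sum_k(\rho^k)^2<\infty$, then the iterates
$\bm x^k$ of \eqref{protocol} converge to a point of $\tilde\cX^\star$.
\end{theo}

\begin{IEEEproof}
Write \eqref{protocol} as $\bm x^{k+1}=\bm x^k-\rho^k\bm s^k$ with
$\bm s^k\in\partial\ft(\bm x^k)$. By Theorem \ref{theo1} or \ref{theo2},
$\Delta^k:=\ft(\bm x^k)-f^\star\geq0$. For any $\bm z\in\tilde\cX^\star$,
let $D^k=\|\bm x^k-\bm z\|^2$. Expanding the square and using
\eqref{subgradient} gives
\begin{equation}\label{step}
D^{k+1}\leq D^k-2\rho^k\Delta^k+(\rho^k)^2\|\bm s^k\|^2.
\end{equation}
The sign terms in $\bm s^k$ are bounded, so either part of Assumption
\ref{assum2} gives $\|\bm s^k\|^2\leq C(1+D^k)$ for a constant $C$. Hence
$1+D^{k+1}\leq(1+C(\rho^k)^2)(1+D^k)$. As $\sum_k(\rho^k)^2<\infty$, the
iterates are bounded, and $\|\bm s^k\|\leq M$ for some $M$.

Summing \eqref{step} now gives $\sum_k\rho^k\Delta^k<\infty$, so
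$\liminf_k\Delta^k=0$. By boundedness and continuity, a subsequence
$\bm x^{k_j}$ converges to a point where $\ft=f^\star$. This point lies in
$\tilde\cX^\star$ by Theorem \ref{theo1} or \ref{theo2}. Taking it as
$\bm z$ in \eqref{step}, we get
\[
\sup_{k\geq k_j}D^k\leq D^{k_j}+M^2\sum_{k\geq k_j}(\rho^k)^2,
\]
and the right side tends to zero as $j\to\infty$.
\end{IEEEproof}

\section{Conclusions}\label{sec_5}
Both parts of the theorem of Zhang, You and Ba\c{s}ar follow from one
fact, inequality \eqref{key}: moving all agents to the midpoint of their
range lowers the penalized cost by at least a fixed multiple of that
range. Disagreement is therefore never optimal, and convexity turns the
same decrease into the bound on subgradients. The network enters only
through the $n-1$ cuts determined by the order of the states.

\end{document}
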